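# The Limits of Personalized Federated Reinforcement Learning via Meta-Learning: No Adaptation Rule Is Faster than Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many local policy-gradient steps an agent needs to turn a shared, meta-learned initialization into a good policy for its own Markov decision process. The meta-learner may know the task distribution, choose any Markov policy architecture and any update rule, and use exact gradients. For rewards in $[0,1]$, horizon $H$ and discount $\gamma$, we prove that the minimax suboptimality after $\nu$ steps is exactly $\sum_{h=\nu}^{H}\gamma^h$. Policy iteration from the uniform policy attains this value, so in the worst case neither federation nor meta-training saves a single step. The lower bound holds on average over one task distribution, against randomized rules with unlimited computation and precision. It persists when each step also reveals the full action-value function, the transition matrix of the current policy, and a prescribed number of Hessian-vector products. The hard tasks have $\mathrm{poly}(\nu)$ states per time step and $\exp(\tilde{\mathcal O}(\nu))$ actions. With two actions, constant accuracy still requires $\Omega(\sqrt{H/\log H})$ gradient steps.

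**Keywords:** Federated reinforcement learning; personalization; MAML; policy iteration; oracle complexity; lower bounds

## 1 Introduction

When the agents of a federation act in different environments, one shared policy can serve all of them badly [1]. Model-Agnostic Meta-Learning (MAML) [2] and its federated form [3] propose to share a starting point instead, which each agent refines with a few gradient steps.

Beikmohammadi, Khirirat and Magnússon [4] develop this approach for reinforcement learning (RL). They show that a federation can find a stationary point of
$$F(\theta)=\frac1n\sum_{i=1}^n J_i\big(\theta+\alpha\nabla J_i(\theta)\big)$$
without assuming that the agents' Markov decision processes (MDPs) are similar. Stationarity leaves open whether the adapted policies are good, and even whether a good initialization exists.

There is reason for optimism. In supervised learning, a sufficiently deep network followed by one gradient step can approximate any learning algorithm [5]. An exact policy gradient can have one real coordinate for every state-action pair. A well-designed architecture might therefore decode its environment from one or two gradients.

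**The gap.** Deciding this requires the first-order oracle complexity of policy optimization when the task distribution is known. Policy iteration gives an upper bound. The lower bounds we know of concern particular update rules, such as softmax gradient ascent [6], policy mirror descent [7], or value iteration under a span condition [8, 9]. They do not constrain an architecture or optimizer designed for the tasks at hand.

**Three obstacles to a lower bound.** *(i) The tasks are chosen first.* We cannot tune a hard MDP to the algorithm, as resisting-oracle arguments do. *(ii) Exact answers leak.* One generic query identifies the return function within any countable family of MDPs (Remark 1). Combination locks and other vanishing-gradient examples are therefore easy here. *(iii) A gradient looks in both directions.* It combines values propagated backward with occupancies propagated forward, over the whole horizon at once.

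**Contributions.** We construct a task distribution on which every $\nu$-step rule earns an arbitrarily small fraction of the optimal return (Theorem 1). This determines the minimax suboptimality exactly, including the constant (Corollary 1). The main ingredient is a lemma that hides one good action among many decoys from adaptive, exact, two-sided matrix-vector queries (Lemma 3). We then derive consequences for unseen agents, for finite federations and for two-action MDPs (Section 5).

**Table 1.** Lower bounds for policy optimization with exact information.

| | algorithms covered | conclusion |
|---|---|---|
| Li et al. [6] | softmax gradient ascent | exponentially many steps |
| Johnson et al. [7] | policy mirror descent, policy iteration | rate $\gamma^\nu$ is tight for this family |
| Goyal and Grand-Clément [8]; Lee and Ryu [9] | value iteration with a span condition | rate $\gamma^\nu$ is tight for this family |
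| **This paper** | every randomized first-order rule, with the task distribution known | minimax gap equals $\sum_{h=\nu}^H\gamma^h$ |

**Related work.** **Meta-learning.** The analyses in [3, 4, 10, 11] establish stationarity of MAML objectives. Saunshi et al. [12] prove sample-complexity limits for convex meta-learning of an initialization. **Policy optimization.** Dimension-free rates for natural policy gradient and mirror descent appear in [7, 13, 14]. The closest earlier result is [7], which shows that the rate of policy iteration cannot be improved within mirror descent. Paczolay et al. [15] prove lower bounds for stationarity under noisy black-box feedback. To our knowledge, no earlier result shows that policy iteration is optimal among all randomized methods with exact gradients. **Techniques.** We use Gaussian conditioning as in matrix-vector lower bounds [16], and round elimination as in communication complexity [17]. That a noisy linear measurement carries few bits is familiar from sparse recovery [18]. Our hiding lemma is related in spirit to the "clones" argument for privacy amplification by shuffling [19].

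## 2 Problem setup

*Complete proofs are collected in Appendix B.*

### 2.1 MDPs, populations and policy gradients

An MDP $\mathcal M=(\mathcal S,\mathcal A,\mu,P,r)$ has finite state and action sets and rewards in $[0,1]$. Decisions are taken at times $0,\dots,H$, with discount $\gamma\in(0,1]$. If $H$ is finite, states record the time. We also allow $H=\infty$ when $\gamma<1$. Write
$$W_\nu:=\sum_{h=\nu}^{H}\gamma^h ,$$
with $W_\nu=0$ for $\nu>H$.

A Markov policy $\pi$ has return $J(\pi)$, value functions $V^\pi,Q^\pi$, and occupancy $d^\pi(s):=\sum_h\gamma^h\Pr(s_h=s)$. The optimal return is $J^\star$. For a differentiable policy class $\pi(a|s;\theta)$,
$$\nabla J(\theta)=\sum_s d^\pi(s)\sum_a Q^\pi(s,a)\,\nabla_\theta\pi(a|s;\theta).\tag{1}$$

A *population* is a probability distribution $\mathcal P$ over MDPs with common $\mathcal S$ and $\mathcal A$. A federation of $n$ agents is a uniform distribution on $n$ MDPs.

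### 2.2 Adaptation rules

All rules below are measurable, may be randomized, and may depend arbitrarily on $\mathcal P$.

**Definition 1 (First-order rule).** A $\nu$-step first-order rule fixes a differentiable Markov policy class of any dimension and an initialization $\theta^0$. For $t<\nu$ it observes $J(\theta^t)$ and $\nabla J(\theta^t)$ exactly, and chooses $\theta^{t+1}$ from everything observed so far. It deploys $\hat\pi=\pi(\cdot|\cdot;\theta^\nu)$. Its *gap* is $\mathbb E[J^\star-J(\hat\pi)]$, where $\mathcal M\sim\mathcal P$.

MAML is the case $\theta^{t+1}=\theta^t+\alpha\nabla J(\theta^t)$. Momentum, learned preconditioners and learned optimizers are included. We prove the lower bound for a stronger model.

**Definition 2 (Probing rule).** A $\nu$-round probing rule of width $q$ knows $\mu$. Each round has two stages.

1. *Left probes.* The rule chooses $q$ tables $w:\mathcal S\times\mathcal A\to\mathbb R$. For each table and every state $s$, it receives $\sum_a w(s,a)P(\cdot|s,a)$ and $\sum_a w(s,a)r(s,a)$.
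2. *Right probes.* It then chooses $q$ pairs $(c,v)\in\mathbb R\times\mathbb R^{\mathcal S}$. For each pair and every $(s,a)$, it receives $c\,r(s,a)+\sum_{s'}P(s'|s,a)v(s')$.

After $\nu$ rounds it deploys any Markov policy $\hat\pi$.

**Lemma 1 (What one round contains).** *One round of width $1$ determines the transition matrix $P^\pi$ and the functions $d^\pi,Q^\pi$ of a chosen policy. It therefore determines the return, the gradient and the Fisher matrix in any parametrization. Each Hessian-vector product, in a direction chosen at the start of the round, costs one more unit of width. So does each sampled trajectory when $H<\infty$.*

In particular, every $\nu$-step first-order rule is a $\nu$-round probing rule of width $1$.

**Remark 1 (Countable populations are easy).** Under the tabular softmax class, $J$ is real-analytic in $\theta$. Countably many distinct analytic functions take pairwise distinct values at almost every $\theta^0$. A single observation then identifies the return function, and the rule can deploy a nearly optimal policy. A hard population must be continuous.

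### 2.3 The benchmark

The following is the classical guarantee for policy iteration [20], implemented with gradients.

**Proposition 1 (Policy iteration).** *For every $\lambda\in(0,1)$, there is a $\nu$-step first-order rule, using the tabular softmax class and $\theta^0=0$, such that $J^\star-J(\hat\pi)\le W_\nu+\nu\lambda W_0^2$ on every MDP.*

## 3 The hard population

Fix an integer $0\le\nu\le H$, a width $q\ge1$ and $\varepsilon\in(0,1)$. Set
$$N:=q\nu+1,\qquad \eta:=\frac1{\lceil 10(\nu+1)/\varepsilon\rceil},\qquad \ell:=\lceil c_1N\log(N/\eta)\rceil,$$
where $c_1$ is a large absolute constant (Appendix A), and
$$A:=2^\ell,\qquad k:=\frac{2\ell}\eta,\qquad D:=\frac{6k}\eta,\qquad b:=2\sqrt\ell,\qquad \sigma:=\frac{\eta}{Db}.$$

### 3.1 Null and planted matrices

For a $k$-element set $T\subset[D]$, let
$$m(T):=\frac{1-2\eta}{k}\mathbf 1_T+\frac{\eta}{D}\mathbf 1\in\mathbb R^D .$$
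A *null matrix* $X\in\mathbb R^{A\times D}$ has rows $m(T_a)+\sigma z_a$. Here the $T_a$ are independent uniform $k$-sets and the $z_a$ are independent standard Gaussian vectors.

A matrix *planted with* a $k$-set $G$ is generated in the same way, except that $T_{a^\star}=G$ for one uniformly random index $a^\star$. All rows that are not planted are called *decoys*.

### 3.2 The MDPs

There are $A$ actions. Layer $0$ consists of the initial state $s_0$, and each of the layers $1,\dots,\nu$ is a copy of $[D]$. Let $G_0:=\{s_0\}$, and let $G_1,\dots,G_{\nu+1}$ be independent uniform $k$-sets. Given these sets, each state $s$ of layer $h$ independently receives a matrix $X_s$. It is planted with $G_{h+1}$ if $s\in G_h$, and null otherwise.

- In a layer $h<\nu$ the reward is $0$. Action $a$ leads to state $j$ of the next layer with probability $X_s(a,j)$, and to *lose* with the remaining probability.
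- In layer $\nu$, action $a$ pays $p:=(X_s\mathbf 1_{G_{\nu+1}})_a$. It leads to *win* with probability $p$ and to *lose* otherwise.
- The outcomes *win* and *lose* are permanent and pay $1$ and $0$ per step.

Let $\mathcal V$ be the event that all Gaussian coordinates have absolute value at most $b$, and that every decoy set in every layer $h$ meets $G_{h+1}$ in fewer than $\eta k$ points. The population $\mathcal P$ is the law of this MDP conditioned on $\mathcal V$.

**Lemma 2 (Properties of the population).** *We have $\Pr(\mathcal V)\ge1-\eta$. On $\mathcal V$:*

1. *the construction is a valid MDP;*
2. *in layer $h$, planted rows put mass at least $1-2\eta$ on $G_{h+1}$, and decoys put mass at most $2\eta$ on it;*
3. *$J^\star\ge(1-\varepsilon)W_\nu$, and every policy satisfies*
$$J(\pi)\le\big(\pi(\cdot|s_0)^\top X_{s_0}\mathbf 1_{G_1}+2\eta\nu\big)W_\nu .$$

A good policy must therefore find the planted action at $s_0$. One right probe finds it if $G_1$ is known. In turn, one right probe finds $G_1$ if $G_2$ is known, and so on. We show that this chain has no shortcut.

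## 4 Lower-bound analysis

A *left query* to a matrix $X$ returns $w^\top X$, and a *right query* returns $Xv$. Given $G_{\nu+1}$, a probe can be answered with one query of the same kind to each $X_s$. Lemmas 3 and 4 concern the matrices before conditioning on $\mathcal V$.

### 4.1 Hiding a planted action

**Lemma 3 (Hiding).** *Let $G$ be a uniform $k$-set. A procedure with independent randomness $\omega$ adaptively queries at most $k$ matrices, making at most $N$ left and $N$ right queries to each. At some point it is told $G$, and afterwards it makes only left queries. Let $\tau$ consist of $\omega$ and all queries and answers. Consider two cases:*

- *the matrices are independent null matrices, independent of $G$;*
- *the matrices are independently planted with $G$.*

*The two laws of $(G,\tau)$ are within total variation distance $\eta$.*

*Proof sketch.* Because of the Gaussian noise, $N$ right queries locate a row's set only up to one of $C=\exp(\tilde{\mathcal O}(N))$ cells. Left queries refine this only for the few rows of high leverage. Since $A\gg C^2$, the decoys populate the cells in almost exactly the expected proportions, whatever queries are chosen. The planted row is therefore one of many in its cell that could have been generated by $G$. At the same time, $A$ is too small for any decoy to overlap $G$ substantially. ∎

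### 4.2 Round elimination and main theorem

For $0\le j\le\nu$, let $\mathcal I_j$ consist of $G_1,\dots,G_{j+1}$ and the matrices of layers $0,\dots,j$. A *$j$-protocol* acts on $\mathcal I_j$ as follows.

1. In a *blind phase*, it makes adaptive left and right queries in any order.
2. It is told $G_{j+1}$.
3. It plays $j$ rounds. In each, it makes left queries, and then chooses all of that round's right queries before any of them is answered.
4. It outputs a probability vector $w\in\mathbb R^A$.

In total it makes at most $N-1$ queries of each kind to each matrix. It *succeeds* if $w^\top X_{s_0}\mathbf 1_{G_1}>2\eta$.

**Lemma 4 (One layer per round).** *Every $j$-protocol succeeds with probability at most $(j+2)\eta$.*

*Proof sketch.* By Lemma 3, layer $j$ looks null until the right queries of the first round have been chosen. A protocol for $\mathcal I_{j-1}$ can simulate this part privately and absorb that round into its own blind phase. ∎

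**Theorem 1 (Lower bound for all adaptation rules).** *Let $0\le\nu\le H$, $q\ge1$, $\varepsilon\in(0,1)$ and $N=q\nu+1$. The population $\mathcal P$ satisfies $J^\star\ge(1-\varepsilon)W_\nu$ almost surely, while every $\nu$-round probing rule of width $q$ satisfies*
$$\mathbb E\,J(\hat\pi)\le\varepsilon W_\nu .$$
*Its MDPs have $\log|\mathcal A|=\mathcal O(N\log(2N/\varepsilon))$ and $\mathcal O\big(N(\nu+1)^2\varepsilon^{-2}\log(2N/\varepsilon)\big)$ states per time step.*

**Corollary 1 (Exact minimax gap).** *For every $\nu\ge0$,*
$$\sup_{\mathcal P}\ \inf_{\nu\text{-step first-order rules}}\ \mathbb E\big[J^\star-J(\hat\pi)\big]=\sum_{h=\nu}^H\gamma^h ,$$
*where the supremum ranges over populations of MDPs of all finite sizes. The same holds for probing rules of any fixed width. For $H=\infty$ the value is $\gamma^\nu/(1-\gamma)$.*

**Remark 2 (The threshold is abrupt).** Only the decisions in layers $0,\dots,\nu$ matter in the hard MDPs, so $\nu+1$ steps of policy iteration solve them exactly. With one step fewer, no rule earns more than $\varepsilon W_\nu$. Poor state coverage is not the cause, since a probing rule sees $Q^\pi$ at every state.

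## 5 Consequences for personalization

**(C1) One-step adaptation and unseen agents.** Suppose a federation is drawn from $\mathcal P$ and trains by any method, for any length of time. What it produces is an adaptation rule independent of the next agent drawn from $\mathcal P$. Theorem 1 therefore bounds that agent's expected return.

For the one-step objective of [4], the unavoidable worst-case gap is $W_1=W_0-1$, which is the whole range of returns except the first reward. An untrained initialization already matches this guarantee. Indeed, with tabular softmax and $\theta=0$, the policy at $\alpha\nabla J(0)$ tends to a greedy policy as $\alpha\to\infty$. So although stationarity needs no heterogeneity assumption, any better guarantee on returns needs some restriction on the population.

**(C2) Finite federations.** Remark 1 relies on unbounded sensitivity. Under the policy regularity assumed in [4], the lower bound also applies to the training agents.

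**Corollary 2.** *Let $H<\infty$, $\nu\le H$, $\varepsilon\in(0,1)$ and $B>0$. There are finitely many MDPs $\mathcal M_1,\dots,\mathcal M_n$, of the sizes in Theorem 1 with $q=1$, that satisfy $J_i^\star\ge(1-\varepsilon)W_\nu$ and have the following property. Take any policy class, of any dimension, with $\|\nabla\log\pi\|\le B$ and $\|\nabla^2\log\pi\|\le B$, and any $\alpha\in(0,B]$. Then*
$$\sup_\theta\ \frac1n\sum_{i=1}^nJ_i(\theta_i^\nu)\le2\varepsilon W_\nu,\qquad\text{where }\theta_i^0=\theta,\quad\theta_i^{t+1}=\theta_i^t+\alpha\nabla J_i(\theta_i^t).$$

The number of agents depends on $B$, but the numbers of states and actions do not.

**(C3) Two actions.** A polynomial lower bound survives when actions are binary.

**Corollary 3.** *There is an absolute constant $c>0$ such that the following holds for all large finite $H$. Some population of two-action MDPs, with reward only at time $H$, has $J^\star\ge0.9\gamma^H$ almost surely, while every first-order rule with at most $c\sqrt{H/\log H}$ steps has $\mathbb E\,J(\hat\pi)\le0.1\gamma^H$.*

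## 6 Conclusion

In the worst case, each exact policy-gradient step secures exactly one more time step of the horizon. Policy iteration achieves this with no prior knowledge. No initialization, architecture or learned optimizer achieves more, even when it is designed for the task distribution. Guarantees for few-step personalization must therefore rest on structure in the population. Appendix C discusses the scope of this conclusion.

## References

[1] H. Jin, Y. Peng, W. Yang, S. Wang, Z. Zhang. Federated reinforcement learning with environment heterogeneity. AISTATS, 2022.

[2] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[3] A. Fallah, A. Mokhtari, A. Ozdaglar. Personalized federated learning with theoretical guarantees: A model-agnostic meta-learning approach. NeurIPS, 2020.

[4] A. Beikmohammadi, S. Khirirat, S. Magnússon. Personalized federated reinforcement learning via model-agnostic meta-learning: Convergence of exact and Hessian-free meta-policy gradients. arXiv:2609.22833, 2026.

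[5] C. Finn, S. Levine. Meta-learning and universality: Deep representations and gradient descent can approximate any learning algorithm. ICLR, 2018.

[6] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. Mathematical Programming, 2023.

[7] E. Johnson, C. Pike-Burke, P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. NeurIPS, 2023.

[8] V. Goyal, J. Grand-Clément. A first-order approach to accelerated value iteration. Operations Research, 2023.

[9] J. Lee, E. K. Ryu. Accelerating value iteration with anchoring. NeurIPS, 2023.

[10] A. Fallah, K. Georgiev, A. Mokhtari, A. Ozdaglar. On the convergence theory of debiased model-agnostic meta-reinforcement learning. NeurIPS, 2021.

[11] K. Ji, J. Yang, Y. Liang. Theoretical convergence of multi-step model-agnostic meta-learning. JMLR, 2022.

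[12] N. Saunshi, Y. Zhang, M. Khodak, S. Arora. A sample complexity separation between non-convex and convex meta-learning. ICML, 2020.

[13] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. JMLR, 2021.

[14] L. Xiao. On the convergence rates of policy gradient methods. JMLR, 2022.

[15] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

[16] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[17] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. JCSS, 1998.

[18] E. Price, D. Woodruff. Lower bounds for adaptive sparse recovery. SODA, 2013.

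[19] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. FOCS, 2021.

[20] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

## Appendix A. Notation and constants

In addition to the parameters of Section 3, let
$$U:=\binom Dk,\qquad \delta:=\frac{\eta}{7k},\qquad \rho:=\frac{\delta\sigma}{2\sqrt{ND}\,(b+\delta^{-1/2})},\qquad C:=(4/\rho)^N .$$
We use three inequalities:
$$2(\nu+1)D^2Ae^{-b^2/2}+(\nu+1)DA\,2^{-2\ell}\le\delta,\tag{P1}$$
$$2^{4ND^2+1}\exp(-2A\delta^2/C^2)\le\delta,\tag{P2}$$
$$N/(\rho^2A)\le\delta/C.\tag{P3}$$

To verify them, note that $\nu+1\le N$ and $Ae^{-b^2/2}\le2^{-\ell}$. Each of $D$, $1/\delta$ and $1/\rho$ is at most a fixed power of $N\ell/\eta\ge10$. All three inequalities therefore follow from $2^\ell\ge(N\ell/\eta)^{c_0N}$ for a suitable absolute constant $c_0$. Since $\log(N\ell/\eta)\le3\log(N/\eta)+\log(2c_1)$, this holds once $c_1$ is large enough.

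We also use $\|m(T)\|\le1$ and $\|m(T)-m(T')\|\le\sqrt{2/k}\le1$, where $\|\cdot\|$ is the Euclidean norm.

## Appendix B. Proofs

### B.1 Proof of Lemma 1 (what one round contains)

The left probe $w=\pi$ gives $P^\pi$ and the mean rewards $r^\pi$. These determine $V^\pi$ and $d^\pi$. The right probe $(1,\gamma V^\pi)$ then gives $Q^\pi$. The gradient follows from (1), and the Fisher matrix depends on the MDP only through $d^\pi$.

For a direction $u$, the left probe $w=\partial_u\pi$ gives $\partial_uP^\pi$ and $\partial_ur^\pi$, hence $\partial_ud^\pi$ and $\partial_uV^\pi$. The right probe $(0,\gamma\,\partial_uV^\pi)$ gives $\partial_uQ^\pi$. Differentiating (1) yields $\nabla^2J\,u$.

To sample a trajectory when $H<\infty$, draw one action in advance at every state and use the corresponding point masses as a left probe. No state is visited twice, so the returned rows suffice to simulate the trajectory. ∎

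### B.2 Proof of Proposition 1 (policy iteration)

We work on the reachable states, where $d^\pi>0$ for every policy of full support. Under tabular softmax,
$$\frac{1}{\pi(a|s)}\frac{\partial J}{\partial\theta_{s,a}}=d^\pi(s)\big(Q^\pi(s,a)-V^\pi(s)\big).$$
The gradient at $\pi_t$ therefore identifies a policy $g_t$ that is greedy for $Q^{\pi_t}$. Let $\pi_{t+1}:=(1-\lambda)g_t+\lambda\cdot\mathrm{uniform}$.

Let $\mathcal T$ be the Bellman optimality operator. Policy improvement gives $V^{g_t}\ge\mathcal TV^{\pi_t}$. A deviation from $g_t$ has probability at most $\lambda$ per step and costs at most $W_0$, so $V^{\pi_{t+1}}\ge V^{g_t}-\lambda W_0^2$. Since $\mathcal T$ is monotone and nonexpansive and $V^{\pi_0}\ge0$,
$$V^{\pi_\nu}\ge\mathcal T^\nu0-\nu\lambda W_0^2 .$$
At an initial state, $\mathcal T^\nu0$ is the best return over times $0,\dots,\nu-1$. This is within $W_\nu$ of the optimal value. ∎

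### B.3 Proof of Lemma 2 (properties of the population)

*Step 1: the event $\mathcal V$.* There are at most $(\nu+1)DA$ rows, each with $D$ Gaussian coordinates. A coordinate exceeds $b$ in absolute value with probability at most $2e^{-b^2/2}$. A decoy set $T$ in layer $h$ is independent of $G_{h+1}$, so
$$\Pr\big(|T\cap G_{h+1}|\ge\eta k\big)\le\binom{k}{\eta k}\Big(\frac kD\Big)^{\eta k}\le\Big(\frac e6\Big)^{2\ell}\le2^{-2\ell}.$$
By (P1), $\Pr(\mathcal V^c)\le\delta\le\eta$.

*Step 2: statements 1 and 2.* On $\mathcal V$, a row with set $T$ equals $\frac{1-2\eta}{k}\mathbf 1_T$ plus a vector with entries in $[0,2\eta/D]$. It is nonnegative and sums to at most $1$. Its mass on $G_{h+1}$ is at least $1-2\eta$ if it is planted. If it is a decoy, that mass is at most $\eta+2\eta k/D\le2\eta$.

*Step 3: statement 3.* Draw an auxiliary state $s_{\nu+1}$ from the row used in layer $\nu$. Then $J(\pi)=W_\nu\Pr(s_{\nu+1}\in G_{\nu+1})$. Playing the planted actions makes this probability at least $(1-2\eta)^{\nu+1}\ge1-\varepsilon$.

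Under any policy, $s_{\nu+1}\in G_{\nu+1}$ requires either $s_1\in G_1$, or $s_h\notin G_h$ and $s_{h+1}\in G_{h+1}$ for some $1\le h\le\nu$. States outside $G_h$ have only decoy rows, so each of the latter $\nu$ events has probability at most $2\eta$. ∎

### B.4 Proof of Lemma 3 (hiding)

All probabilities and expectations in this proof refer to the null case.

*Step 1: the likelihood of the sets.* Write one of the matrices as $X=M(\mathbf T)+\sigma Z$, where $\mathbf T=(T_a)_{a\in[A]}$ and $M(\mathbf T)$ has rows $m(T_a)$. Let $\Pi_L$ and $\Pi_R$ be the orthogonal projections onto the spans of its left and right query vectors.

Every query is a list of linear functionals of $X$. The orthogonal projection onto the span of all these functionals is
$$\Pi Y:=Y\Pi_R+\Pi_LY(I-\Pi_R),$$
and $\tau$ determines both $\Pi$ and $\Pi X$.

Orthonormalize the functionals in the order they were asked, dropping dependent ones. Condition on $\omega$, $G$, the sets of all matrices and the earlier answers. The value of the next functional $f$ is then Gaussian with mean $\langle f,M(\mathbf T)\rangle$ and variance $\sigma^2$. Multiplying these densities shows that the likelihood is a product over matrices of the factors
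$$\exp\Big(-\frac{\|\Pi(X-M(\mathbf T))\|_F^2}{2\sigma^2}\Big).\tag{2}$$
In particular, the sets of different matrices are independent given $(G,\tau)$.

*Step 2: reduction to one matrix.* Given $G$, the planted law of $\mathbf T$ has density $\frac UA\sum_a\mathbf 1\{T_a=G\}$ with respect to its null law. By Step 1, the likelihood ratio of $(G,\tau)$ is $\prod_iL_i$, with one factor per matrix of the form
$$L=\frac UA\sum_a\Pr(T_a=G\mid G,\tau).$$
The total variation distance is
$$\mathbb E\Big(1-\prod_iL_i\Big)_+\le\sum_i\mathbb E(1-L_i)_+ .$$
Since $7k\delta=\eta$, it suffices to prove $\mathbb E(1-L)_+\le7\delta$ for one matrix.

*Step 3: cells.* Let $v_1,v_2,\dots$ be the orthonormalized right query vectors. Partition the $k$-sets into *cells* according to the integers $\lfloor\langle m(T),v_i\rangle/\rho\rfloor$. There are at most $C$ cells. Two sets in the same cell satisfy
$$\|\Pi_R(m(T')-m(T))\|\le\sqrt N\rho .\tag{3}$$

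For a cell $c$, let $p_c:=|c|/U$, and let $\hat p_c$ be the fraction of rows with $T_a\in c$. Write $c(T)$ for the cell of $T$. The partition is determined before $G$ is disclosed, so it is independent of $G$. Hence
$$\mathbb E\big[1/p_{c(G)}\big]\le C.\tag{4}$$

The partition does depend on $\mathbf T$, so we control all possible cells at once. Halfspaces in $\mathbb R^D$ have VC dimension $D+1$. By Sauer's lemma they cut out at most $(U+1)^{D+1}\le2^{2D^2}$ subsets of the points $m(T)$. A cell is an intersection of at most $2N$ such subsets, so at most $2^{4ND^2}$ cells can ever occur. Hoeffding's inequality and (P2) show that, with probability at least $1-\delta$,
$$|\hat p_c-p_c|\le\delta/C\quad\text{for every cell }c.\tag{5}$$

*Step 4: the noise seen by left queries.* Let $\Gamma:=\|\Pi_LZ(I-\Pi_R)\|_F$. Let $w_1,w_2,\dots$ be the orthonormalized left query vectors, and let $\Pi_{R,i}$ project onto the span of the right queries made before $w_i$. These spans only grow, so
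$$\Gamma^2\le\sum_i\|w_i^\top Z(I-\Pi_{R,i})\|^2 .$$
The functionals $w_iy^\top$ with $\Pi_{R,i}y=0$ are orthogonal to all earlier functionals. Given the sets and the past, the $i$-th term is therefore chi-squared with at most $D$ degrees of freedom. Thus $\mathbb E\Gamma^2\le ND$.

Let $\mathcal E$ be the event that (5) holds, that $\Gamma\le\sqrt{ND/\delta}$, and that all entries of $Z$ are at most $b$ in absolute value. Markov's inequality and (P1) give $\Pr(\mathcal E^c)\le3\delta$.

*Step 5: light rows are nearly uniform within their cells.* Call row $a$ *light* if $\|\Pi_Le_a\|\le\rho$. Since $\sum_a\|\Pi_Le_a\|^2\le N$, at most $N/\rho^2$ rows are not light. This count is deterministic, so it is unaffected by left queries that depend on $G$.

Suppose $\mathcal E$ holds and $a$ is light. Replace $T_a$ by any $T'\in c(T_a)$, and put $\Delta:=m(T')-m(T_a)$. The logarithm of (2) changes by
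$$\frac{\langle Z,\Pi(e_a\Delta^\top)\rangle}{\sigma}-\frac{\|\Pi(e_a\Delta^\top)\|_F^2}{2\sigma^2}.$$
Here $\Pi(e_a\Delta^\top)$ is the orthogonal sum of $e_a(\Pi_R\Delta)^\top$ and $(\Pi_Le_a)\big((I-\Pi_R)\Delta\big)^\top$. By (3), and since $\|z_a\|\le b\sqrt D$, the change is at most
$$\frac{b\sqrt{ND}\,\rho+\Gamma\rho}{\sigma}+\frac{(N+1)\rho^2}{2\sigma^2}\le\frac\delta2+\frac{\delta^2}4\le\delta$$
in absolute value.

Let $\mathcal F_a$ be generated by $G$, $\tau$, the cell $c(T_a)$ and the sets of the other rows. The prior of $T_a$ is uniform. Its conditional law given $\mathcal F_a$ is therefore proportional to (2) on the cell $c(T_a)$. On $\mathcal E$, every light row with $T_a\in c(G)$ consequently satisfies
$$\Pr(T_a=G\mid\mathcal F_a)\ge\frac{e^{-2\delta}}{|c(G)|}.\tag{6}$$
This is a pointwise bound on an $\mathcal F_a$-measurable variable. We do not condition on $\mathcal E$.

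*Step 6: assembly.* Let $L':=\frac UA\sum_a\Pr(T_a=G\mid\mathcal F_a)$. Then $\mathbb E[L'\mid G,\tau]=L$, and Jensen's inequality gives $\mathbb E(1-L)_+\le\mathbb E(1-L')_+$. On $\mathcal E$, by (5), (6) and (P3),
$$L'\ge e^{-2\delta}\,\frac{\hat p_{c(G)}-N/(\rho^2A)}{p_{c(G)}}\ge e^{-2\delta}\Big(1-\frac{2\delta}{C\,p_{c(G)}}\Big).$$
So $(1-L')_+\le2\delta+2\delta/(Cp_{c(G)})$ on $\mathcal E$, and $(1-L')_+\le1$ elsewhere. By (4),
$$\mathbb E(1-L')_+\le2\delta+2\delta+3\delta=7\delta .\qquad∎$$

### B.5 Proof of Lemma 4 (one layer per round)

We use induction on $j$.

*Step 1: the case $j=0$.* Treat the output $w$ as one more left query to $X_{s_0}$. Success is then a function of $(G_1,\tau)$. By Lemma 3, its probability changes by at most $\eta$ if $X_{s_0}$ is replaced by a null matrix independent of $G_1$. By Steps 1 and 2 of B.3, with probability at least $1-\eta$ every row of that matrix has mass at most $2\eta$ on $G_1$. The protocol then fails. Its original success probability is thus at most $2\eta$.

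*Step 2: layer $j$ looks null.* Let $j\ge1$ and let $\mathsf A$ be a $j$-protocol. Pause $\mathsf A$ in its first round, after it has chosen its right queries and before they are answered. Let $\Xi$ consist of $\mathcal I_{j-1}$, the set $G_{j+1}$, and the coins and observations of $\mathsf A$ up to the pause.

Apply Lemma 3 to the $k$ matrices of the states in $G_j$, with $G=G_{j+1}$. Take $\omega$ to consist of $\mathcal I_{j-1}$ (which includes $G_j$), the other matrices of layer $j$, and the coins of $\mathsf A$. The lemma applies because no right query is answered between the disclosure of $G_{j+1}$ and the pause. It shows that the law of $\Xi$ changes by at most $\eta$ in total variation if every matrix of layer $j$ is made null. After this change, layer $j$ and $G_{j+1}$ are independent of $\mathcal I_{j-1}$.

*Step 3: resampling layer $j$.* In the original instance, given $(G_j,G_{j+1})$, layer $j$ is independent of $\mathcal I_{j-1}$ and of the coins. Each query is a function of the coins and earlier observations. The conditional law of layer $j$ given $\Xi$ is therefore its prior given $(G_j,G_{j+1})$, conditioned on the linear equations that $\mathsf A$ has observed in that layer.

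Call this law $\kappa$. The prior is a finite mixture of nondegenerate Gaussians, so $\kappa$ is defined for every consistent system of equations. It depends only on $G_j$, $G_{j+1}$ and the view of $\mathsf A$.

*Step 4: the shorter protocol.* Define a protocol $\mathsf B$ on $\mathcal I_{j-1}$.

1. It privately draws $G_{j+1}$ and an all-null layer $j$.
2. In its blind phase it runs $\mathsf A$ up to the pause, forwarding all queries to layers below $j$. It also forwards the pending right queries to those layers.
3. It is told $G_j$, and replaces its private layer $j$ by a sample from $\kappa$.
4. It answers all pending and later queries to layer $j$ from this sample. It runs the remaining $j-1$ rounds of $\mathsf A$ and returns the same output.

This is a $(j-1)$-protocol. In both experiments the outcome is obtained from $\Xi$ in the same way, by drawing layer $j$ from $\kappa$ and resuming $\mathsf A$. By Step 2, the success probabilities of $\mathsf A$ and $\mathsf B$ differ by at most $\eta$. The induction hypothesis completes the proof. ∎

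### B.6 Proofs of Theorem 1 and Corollary 1

The size bounds follow from $\log_2A=\ell$, $D=12\ell/\eta^2$ and $\nu+1\le N$. The bound on $J^\star$ is in Lemma 2.

Take a probing rule, and extend it in any measurable way to answers that no valid MDP produces. Answer its probes by matrix queries, using $G_{\nu+1}$. A right probe in a layer $h<\nu$ needs one query, because its value is $X_s\big(v_{h+1}-v(\textit{lose})\mathbf 1\big)+v(\textit{lose})\mathbf 1$, where $v_{h+1}$ is the restriction of $v$ to the next layer. In layer $\nu$ it needs only $X_s\mathbf 1_{G_{\nu+1}}$. A left probe needs only $w(s,\cdot)^\top X_s$.

With output $\hat\pi(\cdot|s_0)$, the rule becomes a $\nu$-protocol with an empty blind phase. By Lemmas 2 and 4, its success probability conditioned on $\mathcal V$ is at most $(\nu+2)\eta/(1-\eta)$. When it fails, Lemma 2 gives $J(\hat\pi)\le2\eta(\nu+1)W_\nu$. In every case $J(\hat\pi)\le W_\nu$. Hence
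$$\frac{\mathbb E\,J(\hat\pi)}{W_\nu}\le2\eta(\nu+1)+\frac{(\nu+2)\eta}{1-\eta}\le5\eta(\nu+1)\le\varepsilon .$$
This proves Theorem 1.

For $\nu\le H$, Theorem 1 and Lemma 1 show that the minimax gap is at least $(1-2\varepsilon)W_\nu$ for every $\varepsilon$. For $\nu>H$ the lower bound $0$ is trivial. Proposition 1 with $\lambda\to0$ gives the matching upper bound. ∎

### B.7 Proof of Corollary 2 (finite federations)

Identify an MDP with its table $(P,r)$, a point in a compact subset of a Euclidean space. The return is a finite sum over trajectories,
$$J_{\mathcal M}(\theta)=\sum_\xi c_{\mathcal M}(\xi)\prod_{h=0}^H\pi(a_h|s_h;\theta),$$
where $c_{\mathcal M}(\xi)$ is a polynomial in the table. Each product and its first two derivatives are bounded in terms of $B$ and $H$. So $J_{\mathcal M}(\theta)$ and $\nabla J_{\mathcal M}(\theta)$ are Lipschitz in $(\mathcal M,\theta)$, with a constant depending only on $B,H,|\mathcal S|,|\mathcal A|$.

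By induction over the steps, $\mathcal M\mapsto J_{\mathcal M}(\theta^\nu_{\mathcal M})$ is $L_0$-Lipschitz. The constant $L_0$ does not depend on the policy class, its dimension, the initialization or $\alpha\le B$.

Empirical measures of independent draws from $\mathcal P$ converge to $\mathcal P$ almost surely in the Wasserstein-1 distance. Choose a finite sample at distance at most $\varepsilon W_\nu/L_0$. The sample average of every $L_0$-Lipschitz function is then within $\varepsilon W_\nu$ of its mean under $\mathcal P$. For the functions above, Theorem 1 bounds that mean by $\varepsilon W_\nu$. ∎

### B.8 Proof of Corollary 3 (two actions)

Let $\nu:=\lfloor c\sqrt{H/\log H}\rfloor$. Take the population of Theorem 1 with horizon $\nu$, discount $1$, $q=1$ and $\varepsilon=0.1$. Then $\ell=\mathcal O(\nu\log\nu)$, so $(\nu+1)\ell\le H+1$ if $c$ is small.

Replace each choice among $2^\ell$ actions by a known binary tree of depth $\ell$. Prepend dummy steps so that the last decision, which carries the only reward, occurs at time $H$. A policy for the new MDP induces a policy for the original one, and the new return is $\gamma^H$ times the original return.

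The occupancies and action values inside a tree are determined by the policy, the occupancy of the root and the original action values at the leaves. By Lemma 1 and (1), one probing round of width $1$ on the original MDP therefore simulates one first-order step on the new MDP. Theorem 1 gives the claim. ∎

## Appendix C. Limitations and future work

*(a) Number of actions.* The exact value in Corollary 1 is a dimension-free statement, and our construction uses exponentially many actions. Corollary 3 trades these for exponentially many states and a weaker bound. We do not determine the complexity for two actions, or for MDPs whose total size is polynomial in the horizon.

*(b) Markov policies.* As in [4], policies depend only on the current state. The gradient of a history-dependent policy can contain information that the probes of Definition 2 do not supply.

*(c) Probe width.* The population depends on $q$. Some dependence is necessary, since $|\mathcal S|+1$ right probes reveal the whole MDP. In particular, the theorem does not cover access to the full tabular Hessian.

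*(d) Worst-case populations.* The result is consistent with the gains that [4] observes on navigation tasks with shared structure. Characterizing the populations on which meta-training shortens adaptation remains open.
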